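# Exact Tolerances for Learned Variable Metrics in Proximal Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the metrics in the learned variable metric (LVM) framework of Suzuki and Ono may vary before the proximal gradient method loses its convergence guarantee. LVM mixes finitely many metrics produced by a network, and its guarantee requires mixing weights of bounded variation. We allow the weights to deviate by $\delta_n$ from a reference sequence whose increments are at most $\eta_n$. For arbitrary such tolerances, we prove that weak convergence holds for every problem and every network output if and only if
$$\sum_n\eta_n<\infty\qquad\text{and}\qquad\sum_{n\ge1}\frac1n\Big(\frac{\delta_0+\dots+\delta_{n-1}}{n}\Big)^2<\infty .$$
In particular, the weights may be arbitrary at $O(n/\log^p n)$ of the first $n$ iterations when $p>1/2$, and this range of $p$ is optimal. Sufficiency extends to nonquadratic smooth terms and gives the rate $o(1/n)$. Necessity holds already for two diagonal metrics. For the primal-dual hybrid gradient method, we admit square-summable deviations and enlarge the range of the rescaling parameter from $\rho<1$ to the optimal $\rho<2/\sqrt3$.

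## 1 Introduction

Many reconstruction and estimation tasks lead to the problem
$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x)+g(Lx),\tag{1}$$
with convex functions $f$ and $g$ on real Hilbert spaces and a bounded linear map $L$. The standard solvers include the proximal gradient (PG) method, for smooth $f$ and $L=\mathrm{Id}$, and the primal-dual hybrid gradient (PDHG) method (Chambolle & Pock, 2011).

The speed of both methods depends on the metric in which their steps are taken. Suzuki & Ono (2026) learn a few representative metrics and mix them along the iterations. Their main theorems give weak convergence whatever the network outputs, provided that the mixing weights have bounded variation. We show that this requirement can be relaxed substantially, and for PG we find the exact limit (Table 1).

**Table 1.** Convergence guarantees for LVM. Here $\delta_n$ bounds the deviation of the weights from a sequence of bounded variation, and $\bar\delta_n$ is the mean of $\delta_0,\dots,\delta_{n-1}$.

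| Result | Method | Deviations | Rescaling | Converse |
|---|---|---|---|---|
| Suzuki & Ono, Theorem 3.3 | PG | none | $\rho<1$ | – |
| **This paper, Theorem 3.3** | PG | $\sum\bar\delta_n^2/n<\infty$ | $\rho<1$ | for all tolerances |
| Suzuki & Ono, Theorem 3.4 | PDHG | none | $\rho<1$ | – |
| **This paper, Theorem 3.4** | PDHG | $\sum\delta_n^2<\infty$ | $\rho<2/\sqrt3$ | for $\rho$ and the decay exponent |

### 1.1 Related Work

**Variable Metric Algorithms.** The classical theory asks that consecutive metrics be ordered up to factors $1+\eta_n$ with $\sum\eta_n<\infty$ (Combettes & Vũ, 2013; 2014; Bonettini et al., 2016). Salzo (2017) obtains the rate $o(1/n)$ in Hilbert spaces and also treats metrics that approach multiples of the identity at a summable rate. Arbitrary bounded metrics have been handled under extra assumptions on the problem, such as the Kurdyka–Łojasiewicz property in finite dimension (Chouzenoux et al., 2014) or, for objective values, a bound on the distance from the initial sublevel set to the solutions (Lee & Wright, 2019). We make no such assumptions.

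**Relative Errors.** A deviation of the metric acts as an error proportional to the step. For the proximal point algorithm, Han & He (2001) showed that square-summable relative errors are admissible, and we use their idea for PDHG. Vernimmen & Glineur (2025) bound gradient norms under a constant relative error. Our condition for PG concerns the iterates and is far weaker than square summability.

**Larger Stepsizes for PDHG.** For fixed stepsizes $\tau$ and $\sigma$, the sharp condition $\tau\sigma\|L\|^2<4/3$ is due to He et al. (2021), Li & Yan (2022), and Banert et al. (2023). Upadhyaya (2026) treats small extrapolation parameters. We carry the constant $4/3$ over to varying metrics. As in the analysis of linearized ADMM by He et al. (2020), the proof adds the monotonicity inequality between consecutive iterates.

### 1.2 Contributions

This paper addresses the following question. *Exactly which tolerances on the mixing weights preserve convergence for every problem and every output of the network?* Our results are as follows.

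- We prove that PG converges weakly, at the rate $o(1/n)$, under a condition on the running means of the deviations. The metrics themselves need not converge. The main step, Lemma B.2, shows that unusually long steps cannot accumulate at the iterations where the metric deviates (Theorem 3.2).

- We prove that the condition is necessary, with no monotonicity or regularity assumed of the tolerances. Whenever it fails, two diagonal representative metrics produce unbounded iterates on a solvable problem (Theorem 3.3, our main result).

- We strengthen the guarantee for PDHG in both the weights and the rescaling, and show that the condition found for PG does not suffice for PDHG (Theorem 3.4).

## 2 Preliminaries

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, and let $\Gamma_0(\mathcal X)$ be the class of proper lower-semicontinuous convex functions on $\mathcal X$. For $0<\alpha\le\beta$, let $\mathcal P_{\alpha,\beta}$ be the set of self-adjoint operators $U$ with $\alpha\mathrm{Id}\preceq U\preceq\beta\mathrm{Id}$. A *metric* is an element of some $\mathcal P_{\alpha,\beta}$. We write $\|x\|_U^2:=\langle x\mid Ux\rangle$ and
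$$\operatorname{prox}^U_g(x):=\arg\min_y\ g(y)+\tfrac12\|x-y\|_U^2 .$$
The probability simplex in $\mathbb R^m$, $m\ge2$, is denoted by $\Sigma_m$, and $|\cdot|$ is the maximum norm on $\mathbb R^m$.

### 2.1 Proximal Splitting Algorithms with LVM

**PG.** Let $L=\mathrm{Id}$, let $f$ be convex and Fréchet differentiable, and let $g\in\Gamma_0(\mathcal X)$. We assume that $F:=f+g$ attains its minimum $F^\star$. The update is
$$x_{n+1}=\operatorname{prox}_g^{P_n^{-1}}\big(x_n-P_n\nabla f(x_n)\big).\tag{2}$$

**PDHG.** Let $f\in\Gamma_0(\mathcal X)$ and $g\in\Gamma_0(\mathcal Y)$. We assume that there is a *saddle point*, that is, a pair with $-L^*y^\star\in\partial f(x^\star)$ and $Lx^\star\in\partial g^*(y^\star)$. The updates are
$$x_{n+1}=\operatorname{prox}_f^{P_n^{-1}}(x_n-P_nL^*y_n),\qquad y_{n+1}=\operatorname{prox}_{g^*}^{Q_n^{-1}}\big(y_n+Q_nL(2x_{n+1}-x_n)\big).\tag{3}$$

**LVM.** For PG, the framework takes $f=\frac12\|A\cdot-b\|^2$ with $A$ bounded and linear. A network generates $m$ metrics (pairs of metrics for PDHG), which are multiplied by scalars so that
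$$\|AP_{\langle j\rangle}^{1/2}\|^2=2\rho\quad\text{for PG},\qquad\|Q_{\langle j\rangle}^{1/2}LP_{\langle j\rangle}^{1/2}\|=\rho\quad\text{for PDHG}.\tag{4}$$
We call any metrics satisfying (4) *representative metrics*. Given weights $w_n\in\Sigma_m$, iteration $n$ uses
$$P_n^{-1}=\sum_{j=1}^mw_{n,j}P_{\langle j\rangle}^{-1},\qquad Q_n^{-1}=\sum_{j=1}^mw_{n,j}Q_{\langle j\rangle}^{-1}.\tag{5}$$
Suzuki and Ono set $w_n=\psi(n/(n+c))$, where $c>0$ and the *basis* $\psi\colon[0,1]\to\Sigma_m$ consists of hat functions. As they observe, their argument covers all weights of bounded variation.

**Theorem 2.1** (Suzuki & Ono, 2026, Theorems 3.3 and 3.4). *Let $\rho\in(0,1)$ and $\sum_n|w_{n+1}-w_n|<\infty$. With the metrics (4)–(5), PG converges weakly to a minimizer and PDHG converges weakly to a saddle point.*

## 3 LVM with Fluctuating Weights

### 3.1 Weight Sequences with Prescribed Tolerances

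Let $\{\eta_n\}$ and $\{\delta_n\}$ be sequences in $[0,1]$. We call weights $\{w_n\}\subset\Sigma_m$ *$(\eta,\delta)$-admissible* if there is a reference sequence $\{v_n\}\subset\Sigma_m$ with
$$(\forall n\in\mathbb N)\qquad|v_{n+1}-v_n|\le\eta_n,\qquad|w_n-v_n|\le\delta_n.\tag{6}$$
Theorem 2.1 is the case where $\sum\eta_n<\infty$ and $\delta_n\equiv0$. For a nonnegative sequence $\{\delta_n\}$, consider the condition
$$\sum_{n\ge1}\frac{\bar\delta_n^{\,2}}{n}<\infty,\qquad\text{where}\quad\bar\delta_n:=\frac1n\sum_{k=0}^{n-1}\delta_k.\tag{D}$$
The next proposition, proved in Appendix A, restates it on blocks of geometrically growing length.

**Proposition 3.1.** *Let $M\ge2$ be an integer, and let $\omega_j$ be the mean of $\delta_n$ over $J_j:=\{n\mid M^j\le n+1<M^{j+1}\}$.*

*(a) Condition (D) holds if and only if $\sum_j\omega_j^2<\infty$. In that case, $\sum_j\bar\delta_{M^j}^{\,2}<\infty$.*

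*(b) If $\{\delta_n\}$ is nonincreasing, then (D) holds if and only if $\sum_n\delta_n^2/(n+1)<\infty$.*

### 3.2 Exact Convergence Guarantee of PG

We first give a sufficient condition for general metrics and general smooth $f$. It allows an additional scalar stepsize $t_n$ that varies freely within fixed bounds. The proof is in Appendix B.

**Theorem 3.2.** *Let $0<\alpha\le\beta$ and $\rho\in(0,1)$. Assume the following.*

*(i) $P_n=t_nR_n^{-1}$, where $t_n\in[\alpha,\beta]$ and $R_n\in\mathcal P_{\alpha,\beta}$.*

*(ii) There are $W_n\in\mathcal P_{\alpha,\beta}$ such that $\sum_n\|W_{n+1}-W_n\|<\infty$ and $\delta_n:=\|R_n-W_n\|$ satisfies (D).*

*(iii) $f(y)\le f(x)+\langle\nabla f(x)\mid y-x\rangle+\rho\|y-x\|_{P_n^{-1}}^2$ for all $n$, $x$, and $y$.*

*Then $\{x_n\}$ defined by (2) converges weakly to a minimizer of $F$. Moreover, $\sum_{n\ge1}(F(x_n)-F^\star)<\infty$ and $F(x_n)-F^\star=o(1/n)$.*

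Our main result states that, for LVM, this condition is exact. It is proved in Appendix C.

**Theorem 3.3** (PG). *Let $m\ge2$ and $\rho\in(0,1)$, and let $\{\eta_n\}$ and $\{\delta_n\}$ be arbitrary sequences in $[0,1]$. The following are equivalent.*

*(a) $\sum_n\eta_n<\infty$ and (D) holds.*

*(b) For every solvable problem with $f=\frac12\|A\cdot-b\|^2$, all representative metrics, all $(\eta,\delta)$-admissible weights, and every $x_0$, the sequence defined by (2) and (5) converges weakly to a minimizer, and $F(x_n)-F^\star=o(1/n)$.*

*(c) Every sequence $\{x_n\}$ considered in (b) is bounded.*

*If (a) fails, an unbounded sequence exists with $\mathcal X=\ell^2$, a Lipschitz continuous $g$, and only two representative metrics in use, both diagonal with entries in $\{2/3,1,2\}$.*

Statement (b) covers all admissible weights, so the weights may also be chosen in response to the iterates.

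*Remark.* In infinite dimension, the classical condition $(1+\eta_n)P_{n+1}\succeq P_n$ with $\sum\eta_n<\infty$ does not in general imply bounded variation in norm. For sequences of the form (5), it does. Indeed, $T_n:=(1+\eta_n)P_n^{-1}-P_{n+1}^{-1}$ then lies in the cone of positive operators in $\operatorname{span}\{P_{\langle j\rangle}^{-1}\}$. This cone is closed, pointed, and finite-dimensional, so some linear functional $\varphi$ dominates the norm on it, and $\sum\varphi(T_n)<\infty$ by telescoping. Thus, for LVM, the classical condition falls within the case $\delta_n\equiv0$ of Theorem 3.2.

### 3.3 Convergence Guarantee of PDHG

The following theorem is proved in Appendix D.

**Theorem 3.4** (PDHG). *(a) Let $0<\rho<2/\sqrt3$, $\sum_n\eta_n<\infty$, and $\sum_n\delta_n^2<\infty$. For all representative metrics and all $(\eta,\delta)$-admissible weights, the sequence defined by (3) and (5) converges weakly to a saddle point.*

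*(b) This conclusion fails for every $\rho\ge2/\sqrt3$, even with constant weights. For every $\rho>0$, it also fails for $\eta_n\equiv0$ and $\delta_n=(n+1)^{-p}$ with $0\le p<1/2$.*

## 4 Examples

**Rough bases.** Let $\chi\colon[0,1]\to[0,1]$ be nondecreasing, and consider all bases with $|\psi(s)-\psi(1)|\le\chi(1-s)$. They generate exactly the admissible weights for $\eta_n\equiv0$ and $\delta_n=\chi(c/(n+c))$. By Proposition 3.1 (b) and Theorem 3.3, PG has a convergence guarantee for this class if and only if
$$\int_0^1\frac{\chi(t)^2}{t}\,dt<\infty .$$
Bounded variation of the basis can therefore be replaced by a weak form of continuity at the single point $s=1$. Deviations of order $\log^{-p}n$ are tolerated exactly when $p>1/2$.

**Overridden iterations.** Suppose that the weights follow a sequence of bounded variation, except on a set $S$ of iterations where any rule may choose them. Then $\delta_n$ is the indicator of $S$, and the guarantee holds if and only if
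$$\sum_{n\ge1}\frac{\#(S\cap[0,n))^2}{n^3}<\infty .$$
If $\#(S\cap[0,n))\asymp n/\log^pn$, this means $p>1/2$. The simpler condition in Proposition 3.1 (b) would require $p>1$ here, so the running means in (D) are essential.

## 5 Conclusion

We characterized the tolerances under which PG with LVM converges for every problem and every network output, and we enlarged the guarantee for PDHG. The characterization concerns tolerances, so an individual weight sequence outside them may still give convergence. Its necessity part uses an infinite-dimensional space. For PDHG, the range of $\rho$ and the critical decay exponent $1/2$ are optimal, but we have not characterized all tolerances.

## Appendix A. Properties of the Tolerance Condition

*Proof of Proposition 3.1.* (a) Let $j\ge1$ and $M^j\le n<M^{j+1}$. The set $\{0,\dots,n-1\}$ contains $J_{j-1}$ and is contained in $J_0\cup\dots\cup J_j$. Since $\#J_i=(M-1)M^i$,
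$$\frac{M-1}{M^2}\,\omega_{j-1}\le\bar\delta_n\le(M-1)\sum_{i\le j}M^{i-j}\omega_i .$$
The sum of $1/n$ over this range of $n$ lies in $[1/2,M]$. The first inequality therefore shows that (D) implies $\omega\in\ell^2$. Convolution with a summable sequence preserves $\ell^2$, so the second gives the converse and the last claim.

(b) Take $M=2$. Both $\omega_j^2$ and $\sum_{n\in J_j}\delta_n^2/(n+1)$ lie between $\frac12\delta_{2^{j+1}-1}^2$ and $\delta_{2^j-1}^2$. Now apply (a). ∎

## Appendix B. Convergence of PG under Fluctuating Metrics

This section proves Theorem 3.2. We bound the total effect of the deviations on each dyadic block by the shortest step of the preceding block, and then apply a quasi-Fejér argument.

**Notation.** The letter $C$ denotes constants that depend only on $\alpha$, $\beta$, and $\rho$. Set
$$d_n:=\frac{x_n-x_{n+1}}{t_n},\quad b_n:=\|d_n\|_{R_n},\quad q_n:=\nabla f(x_n)-\nabla f(x_{n+1}),\quad\ell_n:=\langle q_n\mid d_n\rangle .$$
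By (2),
$$R_nd_n-\nabla f(x_n)\in\partial g(x_{n+1}),\qquad u_{n+1}:=R_nd_n-q_n\in\partial F(x_{n+1}).\tag{7}$$
For $n\ge1$, the numbers $G_n:=F(x_n)-F^\star$ and $\Delta_n:=G_n-G_{n+1}$ are finite.

**Known results.** We use Theorem 18.15, Lemma 5.31, and Lemma 2.47 of Bauschke & Combettes (2017), in the following forms.

- **(K1)** Let $U$ be a metric. If a convex differentiable $f$ satisfies $f(y)\le f(x)+\langle\nabla f(x)\mid y-x\rangle+\rho\|y-x\|_U^2$ for all $x,y$, then $\|\nabla f(x)-\nabla f(y)\|_{U^{-1}}^2\le2\rho\langle\nabla f(x)-\nabla f(y)\mid x-y\rangle$.
- **(K2)** If nonnegative sequences satisfy $r_{n+1}+s_n\le(1+\theta_n)r_n+c_n$, with $\{\theta_n\}$ and $\{c_n\}$ summable, then $\{r_n\}$ converges and $\{s_n\}$ is summable.
- **(K3)** Let $Z\ne\emptyset$. If $\{\|x_n-z\|\}$ converges for every $z\in Z$ and all weak sequential cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.

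**Auxiliary lemmas.** The first lemma collects standard one-step estimates.

**Lemma B.1.** *For $n\ge1$ and $y\in\mathcal X$, we have $\ell_n\ge0$ and*
$$F(x_{n+1})-F(y)\le\langle R_nd_n\mid x_{n+1}-y\rangle+\rho t_nb_n^2,\tag{8}$$
$$\Delta_n/t_n\ge\max\{(1-\rho)b_n^2,\ b_n^2-\ell_n\},\tag{9}$$
$$b_n\le\|u_n\|_{R_n^{-1}},\qquad\|u_{n+1}\|_{R_n^{-1}}^2\le b_n^2-2(1-\rho)\ell_n.\tag{10}$$

*Proof.* Convexity and assumption (iii) give $f(x_{n+1})-f(y)\le\langle\nabla f(x_n)\mid x_{n+1}-y\rangle+\rho t_nb_n^2$. Adding the subgradient inequality for $g$ from (7) yields (8). The first bound in (9) is (8) with $y=x_n$. The second is the subgradient inequality $\Delta_n\ge\langle u_{n+1}\mid t_nd_n\rangle$.

Since $u_n-\nabla f(x_n)\in\partial g(x_n)$, monotonicity of $\partial g$ and (7) give $\langle u_n-R_nd_n\mid d_n\rangle\ge0$. This implies the first part of (10). By (K1) with $U=R_n/t_n$, we have $\|q_n\|_{R_n^{-1}}^2\le2\rho\ell_n$. Hence $\ell_n\ge0$, and expanding $\|R_nd_n-q_n\|_{R_n^{-1}}^2$ gives the second part. ∎

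For a fixed metric, (10) shows that $\{b_n\}$ is nonincreasing. This is lost when the metric fluctuates, and the next lemma is the substitute.

**Lemma B.2.** *For every $W\in\mathcal P_{\alpha,\beta}$ and all $1\le n\le N$,*
$$\sum_{i=n}^N\|R_i-W\|\,b_i\le C\|u_n\|\sum_{i=n}^N\|R_i-W\| .$$

*Proof.* Set $\varepsilon_i:=\|R_i-W\|/\alpha\le\beta/\alpha$, $K:=e^{\beta/\alpha}$, and $a_i:=\|u_i\|_{W^{-1}}$. We have $R_i\preceq(1+\varepsilon_i)W$ and $W\preceq(1+\varepsilon_i)R_i$. Thus the norms induced by $R_i$ and $W$ differ by a factor of at most $e^{\varepsilon_i}\le K$, and so do those induced by their inverses. By (10),
$$b_i\le e^{\varepsilon_i}a_i,\qquad a_{i+1}^2\le e^{2\varepsilon_i}\big(b_i^2-2(1-\rho)\ell_i\big).\tag{11}$$
For $1\le p<k$, the subgradient inequality at $x_p$ gives
$$\sum_{i=p}^{k-1}\Delta_i\le\langle u_p\mid x_p-x_k\rangle\le a_p\sum_{i=p}^{k-1}t_ie^{\varepsilon_i}b_i.\tag{12}$$

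If $a_n=0$, then (11) gives $b_i=0$ for all $i\ge n$. Otherwise, divide all $a_i,b_i$ by $a_n$ and all $\ell_i,\Delta_i$ by $a_n^2$. This preserves (9), (11), and the outer inequality in (12). We may therefore assume $a_n=1$, and must show that $\sum_{i=n}^N\varepsilon_ib_i\le C\sum_{i=n}^N\varepsilon_i$.

Call a maximal integer interval $(p,k]\subset(n,N]$ on which $a_i>1$ an *excursion*, and fix one. Then $a_p\le1$. For $p\le i<k$, (11) gives $b_i>e^{-\varepsilon_i}$ and
$$a_{i+1}^2\le a_i^2\exp\big(4\varepsilon_i-2(1-\rho)\ell_i/b_i^2\big).$$
Iterating this inequality and using $a_p\le1<a_k$, we obtain
$$\sum_{i=p}^{k-1}\frac{\ell_i}{b_i^2}\le\frac2{1-\rho}\sum_{i=p}^{k-1}\varepsilon_i.\tag{13}$$

Set $\Lambda:=(K+1)/(1-\rho)$ and $c_i:=\Delta_i/t_i-e^{\varepsilon_i}b_i$. By (12), $\sum_{i=p}^{k-1}t_ic_i\le0$. We bound $c_i$ from below in two cases.

- If $b_i\ge\Lambda$, the first bound in (9) gives $c_i\ge b_i$.
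- If $b_i<\Lambda$, the second bound in (9) and $b_i>e^{-\varepsilon_i}$ give
$$c_i\ge b_i(b_i-e^{\varepsilon_i})-\ell_i\ge-2\Lambda\sinh\varepsilon_i-\Lambda^2\ell_i/b_i^2 .$$

Since $t_i\in[\alpha,\beta]$ and $\sinh\varepsilon_i\le K\varepsilon_i$, these bounds and (13) imply
$$\sum_{p\le i<k,\ b_i\ge\Lambda}b_i\le C\sum_{i=p}^{k-1}\varepsilon_i.\tag{14}$$

Now let $i\in[n,N]$ satisfy $b_i>K^2\Lambda$. By (11), $a_i>1$, so $i$ lies in an excursion $(p,k]$. Also by (11), $b_{i-1}\ge b_i/K^2>\Lambda$, so $i-1$ appears on the left of (14). The intervals $[p,k)$ are disjoint, and hence the sum of all such $b_i$ is at most $C\sum_{i=n}^N\varepsilon_i$. As $\varepsilon_i\le\beta/\alpha$, their contribution to $\sum\varepsilon_ib_i$ has the required bound. The other indices contribute at most $K^2\Lambda\sum_{i=n}^N\varepsilon_i$. ∎

**Proof of the theorem.** By (9), $\{G_n\}_{n\ge1}$ is nonincreasing. Let $I_j:=\{2^j,\dots,2^{j+1}-1\}$. For $i\in I_j$, set $\widehat W_i:=W_{2^j}$ and $e_i:=\|R_i-\widehat W_i\|b_i$.

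*Step 1: errors on a block.* For $j\ge1$, set
$$\mu_j:=\bar\delta_{2^{j+1}}+\sum_{i\in I_{j-1}\cup I_j}\|W_{i+1}-W_i\| .$$
Then $\sum_{i\in I_{j-1}\cup I_j}\|R_i-W_{2^j}\|\le2^{j+1}\mu_j$. By assumption (ii) and Proposition 3.1 (a), $\sum\mu_j^2<\infty$.

Choose $n$ so that $n-1$ minimizes $b_i$ over $I_{j-1}$. By (9) and (10), $\|u_n\|^2\le\beta b_{n-1}^2\le C2^{-j}G_{2^{j-1}}$. Lemma B.2 with $W=W_{2^j}$ and $N=2^{j+1}-1$ gives
$$\sum_{i\in I_j}e_i\le C\mu_j\big(2^jG_{2^{j-1}}\big)^{1/2}.\tag{15}$$

*Step 2: a quasi-Fejér inequality.* Fix a minimizer $z$. Set $D_i:=\frac12\|x_i-z\|_{\widehat W_i}^2$ and $\theta_i:=\|\widehat W_{i+1}-\widehat W_i\|/\alpha$. Then $\sum\theta_i<\infty$ and $\widehat W_{i+1}\preceq(1+\theta_i)\widehat W_i$. Multiply (8) with $y=z$ by $t_i$, write $R_i=\widehat W_i+(R_i-\widehat W_i)$, and use
$$\langle\widehat W_i(x_i-x_{i+1})\mid x_{i+1}-z\rangle\le D_i-\tfrac12\|x_{i+1}-z\|_{\widehat W_i}^2 .$$
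Together with (9), this yields
$$D_{i+1}+\alpha G_{i+1}\le(1+\theta_i)\big(D_i+C\Delta_i+Ce_i\|x_{i+1}-z\|\big).\tag{16}$$

*Step 3: boundedness.* Set $Y_N:=\sum_{i=1}^NG_i+\max_{1\le i\le N}\|x_i-z\|^2$. Since $\prod(1+\theta_i)<\infty$ and $\sum\Delta_i\le G_1$, iterating (16) gives a constant $C_1$, independent of $N$, such that
$$Y_N\le C_1\Big(1+Y_N^{1/2}\sum_{i=1}^{N-1}e_i\Big).\tag{17}$$
Monotonicity of $\{G_i\}$ gives $\sum_{j\ge1,\,2^j<N}2^jG_{2^{j-1}}\le4Y_N$. By (15) and the Cauchy–Schwarz inequality, for every $J\ge1$,
$$\sum_{i=1}^{N-1}e_i\le\sum_{i=1}^{2^J-1}e_i+C\Big(\sum_{j\ge J}\mu_j^2\Big)^{1/2}Y_N^{1/2}.\tag{18}$$
Fix $J$ with $C_1C(\sum_{j\ge J}\mu_j^2)^{1/2}\le1/2$. Then (17) and (18) give $Y_N\le2C_1\big(1+Y_N^{1/2}\sum_{i<2^J}e_i\big)$, so $\sup_NY_N<\infty$.

*Step 4: convergence.* Step 3 shows that $\{x_n\}$ is bounded and $\sum G_n<\infty$. Monotonicity then gives $nG_n\to0$. By (18), $\sum e_i<\infty$, so $\{D_i\}$ converges by (16) and (K2).

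The operators $\widehat W_i$ converge in norm to some $W\in\mathcal P_{\alpha,\beta}$. Hence $\{\|x_n-z\|_W\}$ converges for every minimizer $z$. Since $G_n\to0$ and $F$ is weakly lower semicontinuous, all weak sequential cluster points are minimizers. We conclude by (K3) in the norm $\|\cdot\|_W$. ∎

## Appendix C. Exactness of the Tolerances for PG

This section proves Theorem 3.3. We first construct an unbounded path, and then a convex function on which PG follows it. The path turns through successive coordinate planes, as in the alternating projection example of Hundal (2004). Here the metrics also make its radius grow. The function is a supremum of affine minorants, as in Rockafellar (1966).

**Notation.** Let $\mathcal X:=\ell^2\times\ell^2\times\mathbb R$, which we identify with $\ell^2$, and let $\{\mathbf e_r\}_{r\ge0}$ be the standard basis of each factor $\ell^2$. Define $B$ by $B\mathbf e_r=(-1)^r\mathbf e_r$ on the first factor and $B=0$ on the other two. Set
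$$P_{\langle1\rangle}^{-1}:=\mathrm{Id}+\tfrac12B,\qquad P_{\langle2\rangle}^{-1}:=\mathrm{Id}-\tfrac12B,\qquad w_n:=(\tfrac12+\varepsilon_n,\tfrac12-\varepsilon_n,0,\dots,0),\tag{19}$$
where $|\varepsilon_n|\le1/2$, and let any further representative metrics be $\mathrm{Id}$. Then $P_n=(\mathrm{Id}+\varepsilon_nB)^{-1}\in\mathcal P_{2/3,2}$.

Let $A$ be $\sqrt{2\rho}$ times the last coordinate, and let $b=0$, so that (4) holds. We use the blocks $J_j$ of Proposition 3.1 with $M=16$. Block $J_j$ starts at $n_j:=16^j-1$ and has length $N_j:=15\cdot16^j$.

**Auxiliary lemmas.** The first lemma takes place in the first factor of $\mathcal X$.

**Lemma C.1.** *Suppose that Theorem 3.3 (a) fails. Then there are admissible weights (19), a nonzero sequence $\{h_j\}\in\ell^2$ with $h_j\ge0$, vectors $\nu_j$ with $\|\nu_j\|\le1$, and an unbounded sequence $\{p_n\}$ such that*
$$p_{n+1}=p_n-\frac{h_j}{N_j}P_n\nu_j\qquad(n\in J_j),\tag{20}$$
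$$\langle\nu_j\mid p_{n_{j+1}}\rangle=0,\qquad\langle\nu_j\mid p_n\rangle\le0\qquad(n\ge n_{j+1}).\tag{21}$$

*Proof.* We call a block *idle* if we set $h_j=0$ and $\nu_j=0$ on it.

**Case 1: (D) fails.** Let $\tau_n:=\delta_n/2$, and let $\omega_j\le1/2$ be the mean of $\tau_n$ over $J_j$. By Proposition 3.1, $S_j:=1+\sum_{i\le j}\omega_i^2\to\infty$. Therefore
$$\sum_j\frac{\omega_j^2}{S_j}=\infty,\qquad\sum_{i\le j}\frac{\omega_i^2}{S_i}\le\log S_j,\qquad\sum_j\frac{\omega_j^2}{S_j^{3/2}}\le2.\tag{22}$$
The first claim follows from $\sum_{j<i\le k}\omega_i^2/S_i\ge1-S_j/S_k$, and the others follow by comparison with integrals.

*The angles.* The numbers $\theta_j^0:=\omega_j/(8S_j)$ are at most $1/16$ and have infinite sum. Split the block indices into consecutive finite groups, on each of which they sum to a value in $[\pi/6,\pi/3]$. Scaling within each group gives angles $\theta_j\in[\theta_j^0/2,\theta_j^0]$ with group sums exactly $\pi/6$.

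By (22), $\sum\omega_j\theta_j$ diverges over the groups in at least one residue class modulo 3. Declare the first zero, one, or two groups idle, with $\varepsilon_n=0$ there, and arrange the remaining groups in consecutive triples, called *rounds* $r=0,1,\dots$. We choose the number of idle groups so that $\sum\omega_j\theta_j$ diverges over the middle groups of the rounds.

In round $r$, set $\varepsilon_n:=(-1)^r\tau_n$. These weights are admissible with the constant reference $(\frac12,\frac12,0,\dots,0)$, and
$$P_n\mathbf e_r=\frac{\mathbf e_r}{1+\tau_n},\qquad P_n\mathbf e_{r+1}=\frac{\mathbf e_{r+1}}{1-\tau_n}.$$

*The path.* Start from $p_0:=\mathbf e_0$. Round $r$ will carry a positive multiple of $\mathbf e_r$ to a positive multiple of $\mathbf e_{r+1}$. We measure polar angles in this plane from $\mathbf e_r$.

For a block $j$ of round $r$, let $\phi_j\in[0,\pi/2]$ be the sum of the angles of the round up to and including $\theta_j$. Inductively, $p_{n_j}$ has polar angle $\phi_j-\theta_j$ and norm $\varrho_j>0$. Let $\bar P_j$ be the mean of $P_n$ over $J_j$, and define the path by (20) with
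$$\nu_j:=\sin\phi_j\,\mathbf e_r-\cos\phi_j\,\mathbf e_{r+1},\qquad h_j:=\frac{\varrho_j\sin\theta_j}{\langle\nu_j\mid\bar P_j\nu_j\rangle}.$$
Then $\langle\nu_j\mid p_{n_{j+1}}\rangle=0$. The component of $p_{n_{j+1}}$ along $\cos\phi_j\,\mathbf e_r+\sin\phi_j\,\mathbf e_{r+1}$ is
$$\varrho_{j+1}=\varrho_j\cos\theta_j+h_j\sin(2\phi_j)\,\frac1{N_j}\sum_{n\in J_j}\frac{\tau_n}{1-\tau_n^2}>0,$$
which continues the induction. The mean in this formula lies in $[\omega_j,\frac43\omega_j]$, and $\langle\nu_j\mid\bar P_j\nu_j\rangle\in[\frac23,2]$. Hence
$$\frac{\varrho_{j+1}}{\varrho_j}=\cos\theta_j+\kappa_j\omega_j\sin\theta_j\sin(2\phi_j)\qquad\text{for some }\kappa_j\in[\tfrac12,2].\tag{23}$$

During round $r$, coordinate $r$ is nonincreasing and ends at zero, while coordinate $r+1$ is nondecreasing and starts at zero. The polar angle is therefore nondecreasing, which proves the inequality in (21) within the round. Afterwards, coordinate $r$ vanishes and coordinate $r+1$ stays nonnegative, so the inequality persists.

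*The radius.* By (22) and (23), $\varrho_j\le\exp(2\sum_{i<j}\omega_i\theta_i)\le S_j^{1/4}$. Thus $h_j\le\frac32\varrho_j\theta_j\le\omega_jS_j^{-3/4}$, and $\{h_j\}\in\ell^2$. In the other direction, $\tan\theta_j\ge\theta_j$ and (23) give
$$\frac{\varrho_{j+1}}{\varrho_j}\ge\cos\theta_j\Big(1+\tfrac12\omega_j\theta_j\sin(2\phi_j)\Big).$$
Here $\prod\cos\theta_j>0$ because $\sum\theta_j^2<\infty$, and $\sin(2\phi_j)\ge\sqrt3/2$ on the middle groups. It follows that $\varrho_j\to\infty$.

**Case 2: $\sum\eta_n=\infty$.** Take the rounds of angles that Case 1 produces for $\tau_n\equiv1/2$, so that $\varepsilon_n=(-1)^r/2$ throughout round $r$. Place these rounds on the blocks in order, starting at $J_0$. Between consecutive rounds, insert enough idle blocks for $\varepsilon_n$ to pass from one value to the other with $|\varepsilon_{n+1}-\varepsilon_n|\le\eta_n$. This is possible because $\sum\eta_n=\infty$, and the weights are admissible with $v_n=w_n$.

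The metric is constant within each round, so the values of $\nu_j$, $h_j$, and $\varrho_j$ in a round do not depend on where it is placed. All conclusions of Case 1 remain valid. ∎

The second lemma realizes this path by proximal steps. The second factor of $\mathcal X$ supplies the slack needed for convexity.

**Lemma C.2.** *For the data of Lemma C.1, there are a Lipschitz continuous convex function $g\colon\mathcal X\to[0,\infty)$ with $g(0)=0$ and points $x_n=(p_n,y_n,0)$ such that $x_{n+1}=\operatorname{prox}_g^{P_n^{-1}}(x_n)$ for all $n$.*

*Proof.* Set $\lambda_j:=\sum_i2^{-|i-j|}h_i$ and $\gamma_j:=\lambda_j/N_j$. Then $\{\lambda_j\}\in\ell^2$, $\lambda_j\ge h_j$, and $0<\lambda_{j+1}\le2\lambda_j$. In particular, $\gamma_{j+1}\le\gamma_j/8$. Writing $j(n)$ for the block containing $n$, define
$$\xi_j:=\Big(\frac{h_j}{N_j}\nu_j,\ \gamma_j(\mathbf e_j+\mathbf e_{j+1}),\ 0\Big),\qquad y_n:=\sum_{i\ge n}\gamma_{j(i)}\big(\mathbf e_{j(i)}+\mathbf e_{j(i)+1}\big).$$
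The series converges because $\{\lambda_j\}\in\ell^2$. We have $\|\xi_j\|^2\le3\gamma_j^2$ and, for $n\in J_j$,
$$x_n-x_{n+1}=P_n\xi_j,\qquad\Delta_n:=\langle\xi_j\mid P_n\xi_j\rangle\in[2\gamma_j^2,4\gamma_j^2].$$
Set $F_n:=\sum_{i\ge n}\Delta_i$. Since $N_{j+1}\gamma_{j+1}^2\le\frac14N_j\gamma_j^2$,
$$F_{n_j}\le\tfrac{16}3N_j\gamma_j^2.\tag{24}$$

Consider the affine functions $\varphi_k(x):=F_{n_{k+1}}+\langle\xi_k\mid x-x_{n_{k+1}}\rangle$. By construction, $\varphi_k(x_n)=F_n$ for $n_k\le n\le n_{k+1}$. We claim that $\varphi_k(x_n)\le F_n$ for all $n$ and that $\varphi_k(0)\le0$.

*Earlier points.* For $i\in J_j$ with $j<k$, we have $\langle\xi_k\mid P_i\xi_j\rangle\le6\gamma_k\gamma_j\le\Delta_i$. Summing over $n\le i<n_k$ gives $\varphi_k(x_n)\le F_n$ for $n<n_k$.

*Later points.* Let $n>n_{k+1}$ and $s:=\min\{n-n_{k+1},N_{k+1}\}$. By (21), the first factor contributes a nonnegative amount to $\langle\xi_k\mid x_{n_{k+1}}-x_n\rangle$. The second factor contributes $s\gamma_k\gamma_{k+1}\ge8s\gamma_{k+1}^2$. The upper bound on $\Delta_i$ and (24) give $F_{n_{k+1}}-F_n\le\frac{16}3s\gamma_{k+1}^2$. Hence $\varphi_k(x_n)\le F_n$.

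*The origin.* By (21) and (24), $\langle\xi_k\mid x_{n_{k+1}}\rangle=N_{k+1}\gamma_k\gamma_{k+1}\ge F_{n_{k+1}}$. Hence $\varphi_k(0)\le0$.

Now let $g:=\max\{0,\sup_k\varphi_k\}$. It is convex, satisfies $g(0)=0$, and is Lipschitz continuous because $\{\xi_k\}$ is bounded. For $n\in J_j$, the affine minorant $\varphi_j$ touches $g$ at $x_{n+1}$. Thus $P_n^{-1}(x_n-x_{n+1})=\xi_j\in\partial g(x_{n+1})$, as required. ∎

**Proof of the theorem.** (a)⇒(b). Choose $\alpha\le1\le\beta$ with $P_{\langle j\rangle}^{-1}\in\mathcal P_{\alpha,\beta}$ for all $j$. Set $t_n:=1$, $R_n:=P_n^{-1}$, and $W_n:=\sum_jv_{n,j}P_{\langle j\rangle}^{-1}$. By (6), $\|W_{n+1}-W_n\|\le m\beta\eta_n$ and $\|R_n-W_n\|\le m\beta\delta_n$. By (4), $\frac12A^*A\preceq\rho P_{\langle j\rangle}^{-1}$ for every $j$, and hence $\frac12A^*A\preceq\rho P_n^{-1}$. Theorem 3.2 therefore applies.

(b)⇒(c). Weakly convergent sequences are bounded.

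(c)⇒(a). Suppose that (a) fails, and take $g$ and $\{x_n\}$ from Lemmas C.1 and C.2. The origin minimizes $f+g$. The last coordinate of $x_n$ is zero, so $\nabla f(x_n)=0$ and $\{x_n\}$ satisfies (2). This sequence is unbounded, which also proves the last assertion of the theorem. ∎

## Appendix D. Convergence of PDHG under Fluctuating Metrics

This section proves Theorem 3.4.

**Notation.** Let $U_n:=\sum_jv_{n,j}P_{\langle j\rangle}^{-1}$ and $V_n:=\sum_jv_{n,j}Q_{\langle j\rangle}^{-1}$. These operators lie in a fixed set $\mathcal P_{\alpha,\beta}$. Fix a saddle point $(x^\star,y^\star)$, and set
$$\tilde x_n:=x_n-x^\star,\quad\tilde y_n:=y_n-y^\star,\quad p_n:=x_{n+1}-x_n,\quad q_n:=y_{n+1}-y_n .$$
The letters $c$ and $C$ denote positive constants independent of $n$.

**Known results.** The operator $T(x,y):=(\partial f(x)+L^*y)\times(\partial g^*(y)-Lx)$ is maximally monotone, and its zeros are the saddle points. Its graph is therefore sequentially closed in the weak–strong topology (Bauschke & Combettes, 2017, Propositions 26.32 and 20.38).

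**Proof of part (a).** By (4), $2\langle Lx\mid y\rangle\le\rho\big(\|x\|^2_{P_{\langle j\rangle}^{-1}}+\|y\|^2_{Q_{\langle j\rangle}^{-1}}\big)$ for all $x$ and $y$. Averaging over $j$ and optimizing the scale of $x$ gives
$$|\langle Lx\mid y\rangle|\le\rho\|x\|_{U_n}\|y\|_{V_n}.\tag{25}$$
The updates (3) mean that
$$-P_n^{-1}p_n-L^*y_n\in\partial f(x_{n+1}),\qquad-Q_n^{-1}q_n+L(x_{n+1}+p_n)\in\partial g^*(y_{n+1}).\tag{26}$$
Apply monotonicity to the pairs $(x_{n+2},x^\star)$, $(y_{n+1},y^\star)$, and $(x_{n+2},x_{n+1})$, with weights 2, 2, and 1. This gives
$$\begin{aligned}&2\langle P_{n+1}^{-1}p_{n+1}+L^*\tilde y_{n+1}\mid\tilde x_{n+2}\rangle+2\langle Q_n^{-1}q_n-L(\tilde x_{n+1}+p_n)\mid\tilde y_{n+1}\rangle\\&\qquad+\langle P_{n+1}^{-1}p_{n+1}-P_n^{-1}p_n+L^*q_n\mid p_{n+1}\rangle\le0.\end{aligned}\tag{27}$$

Define
$$E_k^{(n)}:=\|\tilde x_{k+1}\|_{U_n}^2+\|\tilde y_k\|_{V_n}^2+2\langle Lp_k\mid\tilde y_k\rangle+\tfrac32\|p_k\|_{U_n}^2,\qquad E_n:=E_n^{(n)}.$$
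By (25) and $\rho^2<3/2$, we have $E_k^{(n)}\ge c(\|\tilde x_{k+1}\|^2+\|\tilde y_k\|^2+\|p_k\|^2)$. Consequently, $E_{n+1}\le(1+C\eta_n)E_{n+1}^{(n)}$.

Replace $P_n^{-1}$ and $P_{n+1}^{-1}$ by $U_n$, and $Q_n^{-1}$ by $V_n$, on the left of (27). Expanding shows that the result is $E_{n+1}^{(n)}-E_n+H_n$, where $s_n:=p_n-\frac12p_{n+1}$ and
$$H_n:=\tfrac16\|p_n+p_{n+1}\|_{U_n}^2+\tfrac43\|s_n\|_{U_n}^2+\|q_n\|_{V_n}^2-2\langle Ls_n\mid q_n\rangle .$$
By (25) and $\rho^2<4/3$, we have $H_n\ge ch_n^2$, where $h_n^2:=\|p_n\|^2+\|p_{n+1}\|^2+\|q_n\|^2$.

The replacement changes each operator by at most $C\varepsilon_n$ in norm, where $\varepsilon_n:=\delta_n+\delta_{n+1}+\eta_n$ is square summable. Since $\|\tilde x_{n+2}\|+\|\tilde y_{n+1}\|\le C(E_n^{1/2}+h_n)$, inequality (27) yields
$$E_{n+1}^{(n)}+ch_n^2\le E_n+C\varepsilon_nh_n\big(h_n+E_n^{1/2}\big).$$
By Young's inequality and $\varepsilon_n\to0$, for all large $n$,
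$$E_{n+1}+\tfrac c2h_n^2\le(1+C\eta_n)(1+C\varepsilon_n^2)E_n .$$
By (K2), $\{E_n\}$ converges and $h_n\to0$. The iterates are therefore bounded, and $\|\tilde x_n\|_U^2+\|\tilde y_n\|_V^2$ converges, where $U$ and $V$ are the norm limits of $U_n$ and $V_n$.

Finally, (26) gives
$$(-P_n^{-1}p_n+L^*q_n,\ -Q_n^{-1}q_n+Lp_n)\in T(x_{n+1},y_{n+1}),$$
and the left side tends to zero in norm. All weak sequential cluster points are thus saddle points, and (K3) applies. ∎

**Proof of part (b).** Take $f=0$ and $g^*=0$, so that the origin is a saddle point.

The first claim is the known scalar example (He et al., 2021). For $L=1$ and $P_n=Q_n=\rho$, the iteration matrix has characteristic polynomial $z^2-2(1-\rho^2)z+1-\rho^2$. Its value at $z=-1$ is $4-3\rho^2$, so there is an eigenvalue in $(-\infty,-1]$ when $\rho\ge2/\sqrt3$.

For the second claim, choose even integers $N_k$ with $N_{k+1}\ge N_k^2$ and $N_1$ large. Let $\mathcal X=\mathcal Y=\ell^2$, $\sigma_k:=N_k^{-1/2}$, and $L:=\operatorname{Diag}(\rho,\sigma_1,\sigma_2,\dots)$. Take $Q_{\langle j\rangle}:=\mathrm{Id}$, and use (19) with $B:=\operatorname{Diag}(0,1,1,\dots)$. Then (4) holds once $\sqrt2\,\sigma_1\le\rho$.

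For $k\ge1$, the $k$th pair of coordinates evolves by $x'=x-\sigma_ky/(1+\varepsilon_n)$ and $y'=y+\sigma_k(2x'-x)$. In polar coordinates $(r,\phi)$, uniformly for $|\varepsilon_n|\le1/2$,
$$\log\frac{r'}r=\frac{\sigma_k\varepsilon_n\sin2\phi}{2(1+\varepsilon_n)}+O(\sigma_k^2),\qquad\phi'-\phi=\sigma_k\Big(\cos^2\phi+\frac{\sin^2\phi}{1+\varepsilon_n}\Big)+O(\sigma_k^2).$$
For large $N_1$, the angular increment lies in $[\sigma_k/2,3\sigma_k]$.

On the window $N_k/2\le n<N_k$, set $\varepsilon_n:=\frac12N_k^{-p}\operatorname{sign}(\sin2\phi_n)$, where $\phi_n$ is the angle of the $k$th pair started from $(1,0)$ at time zero. Outside the windows, set $\varepsilon_n:=0$. These weights are admissible.

During its window, the $k$th pair makes at least $c\sqrt{N_k}$ full turns. Each turn contains at least $c\sqrt{N_k}$ steps with $|\sin2\phi|\ge1/2$. The earlier windows and the remainder terms change $\log r$ by at most $C(\sigma_kN_{k-1}+\sigma_k^2N_k)\le2C$, where $N_0:=0$. At time $N_k$ we therefore have
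$$\log r\ge c'N_k^{1/2-p}-2C,$$
with $c'>0$ and $C$ independent of $k$. The linear maps $(x_0,y_0)\mapsto(x_n,y_n)$ are thus unbounded in norm. By the uniform boundedness principle, some initial point has an unbounded orbit. ∎
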